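# Robust Bayesian Optimisation at One Round per Unbounded Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against an adversary who sees each query, provably robust Bayesian optimisation has to be told how much corruption to expect. This is unavoidable if the budget limits the total size of the corruptions. We show that it is avoidable if the budget limits their number, and we determine the exact price of a corruption. With noise-free evaluations, a single algorithm has expected regret at most
$$(\max f-\min f)\,T_c+O(\operatorname{polylog}(2+T_c))$$
for every real-analytic objective $f$, every horizon, and every number $T_c$ of arbitrary corruptions. It is not given $T_c$, the horizon, a kernel or a norm bound. The leading coefficient is optimal for each $f$, and for a known analytic kernel it is attained in polynomial time. Under Gaussian noise of any known variance, unseen by the adversary, the same coefficient holds with a remainder $o(T)$. Regret is then sublinear for every unknown $T_c=o(T)$. No such guarantee exists for magnitude budgets or for Matérn kernels.

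## 1 Introduction

Bayesian optimisation (BO) maximises an expensive black-box function by fitting a surrogate, usually a Gaussian process (GP), and querying where the surrogate looks promising. With reliable observations its theory is well developed. For the squared exponential (SE) kernel, GP-UCB has regret $\tilde O(\sqrt T)$ under noise (Srinivas et al., 2012) and bounded regret without noise (Iwazaki, 2025). But simulations crash and instruments fail, and the values they then return can be arbitrary.

Regret bounds under corruption come from three lines of work. In the first, the adversary commits to a corruption before seeing the query, and a randomised learner can adapt to an unknown budget (Lykouris et al., 2018; Gupta et al., 2019). In the second, the adversary sees the query, and the corruptions $c_t$ satisfy $\sum_t|c_t|\le C$ (Bogunovic et al., 2020; Cai and Scarlett, 2021; Liu et al., 2024). For known $C$, Bogunovic et al. (2022) obtain regret $\tilde O(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$, where $\gamma_T$ is the maximum information gain.

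The third line was introduced to BO by Ezzerg et al. (2025). Their adversary sees the query and is limited only in the number $T_c$ of corrupted rounds. Their RCGP-UCB algorithm has regret $\tilde O((1+T_c)^2\sqrt T)$ for the SE kernel, so it tolerates almost $T^{1/4}$ corruptions. Clipping the observations also makes bounds from the second line available (see Wei et al., 2022). Ezzerg et al. aim for *zero-cost robustness*, meaning no loss when nothing is corrupted. However, their algorithm takes $T_c$ as an input, a limitation they point out.

There is a standard reason to expect this limitation to be permanent. A learner with small regret seldom queries points that look poor, so an adversary can cheaply make the optimum look poor (Liu and Shroff, 2019; Han and Scarlett, 2022). In linear bandits, a budget of the order of the clean regret forces linear regret, even without noise (He et al., 2022, Theorem 4.12; see also Kim et al., 2026, Appendix H).

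In this paper we show that the argument fails for frequency budgets and analytic objectives. Two different analytic functions disagree almost everywhere. If the learner perturbs its queries slightly, an adversary who wants to maintain a false objective must therefore lie in every round. These lies are tiny, so a magnitude budget hardly charges for them, while a frequency budget charges in full.

**Contributions.** First, we give an algorithm whose total regret over all rounds that *follow an uncorrupted round* is polylogarithmic in $T_c$, even if almost all the data are corrupted (Theorem 1). Each corruption thus costs one round. Second, we show that this price is optimal for every objective (Theorem 2) and attainable in polynomial time (Theorem 3). Third, we extend the guarantee to bounded noise, with nearly optimal dependence on the noise level, and to Gaussian noise of any variance (Theorems 4 and 5). Fourth, we show which assumptions cannot be dropped (Theorem 6). To our knowledge, these are the first BO algorithms with sublinear regret for every unknown $T_c=o(T)$ against an adversary who sees the query.

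## 2 Background

### 2.1 Bayesian Optimisation

The domain is $\mathcal X=[0,1]^d$ with $d$ fixed. In round $t$ the learner queries $x_t$ and incurs regret $r_t=\max f-f(x_t)$. We write
$$R_T=\sum_{t\le T}r_t,\qquad \operatorname{osc}(f)=\max f-\min f .$$
Thus $\operatorname{osc}(f)$ is the most that one round can cost. For a given algorithm, $R^0_n(f)$ denotes its expected regret on $f$ in the first $n$ rounds when nothing is corrupted.

### 2.2 Frequency-Constrained Corruption

**Definition 1 (after Ezzerg et al., 2025).** The learner observes $y_t=f(x_t)+\epsilon_t+c_t$, where $\epsilon_t$ is noise. The adversary knows $f$, the algorithm, the past and $x_t$, and then picks any $c_t\in\mathbb R$. At most $T_c$ of the $c_t$ are non-zero.

An infinite reading can be replaced by a simulated draw of the noise, which amounts to the finite corruption $c_t=-f(x_t)$. Each theorem specifies its noise model.

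### 2.3 Analytic Objectives

**Definition 2.** For an integer $a\ge1$, let $\mathcal A_a$ be the set of smooth functions $g$ on $\mathcal X$ with
$$|\partial_v^jg(x)|\le a^{j+1}j!\quad\text{for all } j\ge0,\ x\in\mathcal X \text{ and unit vectors } v .$$

Every function that is real-analytic on a neighbourhood of $\mathcal X$ lies in some $\mathcal A_a$. This covers both standard settings of BO for a stationary kernel $k$ whose spectral measure $S$ has an exponential moment, such as the SE, rational quadratic and periodic kernels. Functions in the reproducing kernel Hilbert space (RKHS) satisfy $|\partial_v^jf|\le\|f\|_k(\int|\omega|^{2j}dS)^{1/2}$, so each RKHS ball lies in some $\mathcal A_a$. GP sample paths are almost surely analytic (Belyaev, 1959).

## 3 Beliefs and Zero-Cost Robustness

Robust surrogates usually decide how far to trust an observation by comparing it with the rest of the data. This cannot give one round per corruption. After $T_c$ consistent lies, such a surrogate keeps believing them until they are outvoted.

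We separate acting from remembering. The next query is chosen as if the latest observation were certainly true. The long-term belief takes only a small step towards that observation.

**Definition 3 (Predictive recursion).** Let $\pi_t$ be a distribution over functions, $A_t$ the set of functions compatible with observation $t$, and $\lambda_t\in(0,1)$. Then
$$\pi_{t+1}=(1-\lambda_t)\,\pi_t+\lambda_t\,\pi_t(\cdot\mid A_t). \tag{1}$$
By convention, conditioning on a null set leaves $\pi_t$ unchanged.

This generalised Bayes update is due to Newton and Zhang (1999). In online learning it appears as Soft-Bayes (Orseau et al., 2017), and it is related to mixing past posteriors (Bousquet and Warmuth, 2002).

We use three facts about it.

1. A lie multiplies the weight of the truth by at least $1-\lambda_t$.
2. A true observation at a fresh random point contradicts almost all of the wrong mass in $\pi_t$, as in randomised polynomial identity testing (Schwartz, 1980). So $\pi_t(\cdot\mid A_t)$ concentrates near $f$ unless $\pi_t(A_t)$ is very small.
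3. If $\pi_t(A_t)$ is very small after a true observation, the weight of the truth roughly doubles. This can happen only a few times.

None of these facts involves the number of corruptions.

## 4 Algorithms and Analysis

### 4.1 Algorithms

> **Algorithm 1: Predictive-Recursion Thompson Sampling (PR-TS)**
>
> **Input:** a prior $\pi_1$ on countably many continuous functions, classes $\mathcal M_t$, steps $\lambda_t$, widths $\rho_t$, and tolerances $\tau_t\le\tau_t'$.
>
> Draw $g_1\sim\pi_1$. For $t=1,2,\dots$:
> 1. Take a cube $Q_t\subset\mathcal X$ of side $\rho_t$ that contains a maximiser of $g_t$.
> 2. Query $x_t\sim\mathrm{Unif}(Q_t)$ and observe $y_t$.
> 3. Let $A_t=\{g\in\mathcal M_t:|g(x_t)-y_t|\le2\tau_t\}$. Define $A_t'$ in the same way with $\tau_t'$.
> 4. *Act:* draw $g_{t+1}\sim\pi_t(\cdot\mid A_t')$.
> 5. *Remember:* compute $\pi_{t+1}$ by (1).

The **universal configuration** depends only on $d$. With $L_t=\log(t+2)$, it uses
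$$\lambda_t=\frac1{t+1},\qquad \rho_t=t^{-2},\qquad \tau_t=e^{-L_t^5},\qquad\tau_t'=e^{-L_t^3}.$$
Its prior is $\pi_1=\sum_{a,j\ge1}2^{-a-j}\,\mathrm{Unif}(\mathcal G_{a,j})$, where $\mathcal G_{a,j}\subset\mathcal A_a$ is a smallest $e^{-j}$-net of $\mathcal A_a$ in the uniform norm. Its classes are $\mathcal M_t=\mathcal A_{a_t}$, for a slowly diverging sequence $a_t$ fixed in Appendix C.1.

The **fixed configuration** $(\mathcal G,\lambda,\rho,\tau)$ uses the uniform prior on a finite set $\mathcal G$, with $\mathcal M_t=\mathcal G$, $\lambda_t=\lambda$, $\rho_t=\rho$ and $\tau_t=\tau_t'=\tau$.

### 4.2 Theoretical Guarantees

**Theorem 1 (One Round per Corruption).** *Let $f\in\mathcal A_a$. Suppose there is no noise, or more generally that $|\epsilon_t|\le\tau_t$. There is a constant $K=K(a,d)$ such that, for every $T_c$ and every adversary, PR-TS in the universal configuration satisfies*
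$$\mathbb E\sum_{t\ge1:\ c_t=0}r_{t+1}\ \le\ K\log^{5d+5}(2+T_c). \tag{2}$$
*Consequently, for every $T$,*
$$\mathbb ER_T\ \le\ \operatorname{osc}(f)\,(T_c+1)+K\log^{5d+5}(2+T_c).$$

For $T_c=0$ the regret is bounded, as it is for noise-free GP-UCB with the SE kernel. Robustness therefore costs nothing in the order of the clean regret, although the algorithm is not told that the data are clean. The noise condition means that polylogarithmically many digits of each evaluation suffice.

**Theorem 2 (Optimality for Every Objective).** *For every algorithm, every continuous $f$ and all $T_c\le T$, without noise or with Gaussian noise, some adversary forces*
$$\mathbb ER_T\ \ge\ \operatorname{osc}(f)\,T_c-R^0_{T_c}(-f).$$

So no algorithm with sublinear clean regret has a smaller coefficient of $T_c$, on any objective. If its clean regret is bounded, it pays at least $\operatorname{osc}(f)T_c-O(1)$.

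The universal configuration is not computationally efficient. For a known kernel, its leading term can be attained efficiently.

**Theorem 3 (Polynomial Time).** *Suppose there is no noise and $f$ lies in the unit ball of a known RKHS, this ball being contained in $\mathcal A_a$. There is an algorithm that is given neither $T$ nor $T_c$, uses $\operatorname{poly}(t)$ arithmetic operations and kernel evaluations in round $t$, and satisfies*
$$\mathbb ER_T\le(\operatorname{osc}(f)+\gamma)\,T_c+K_\gamma\qquad\text{for all }\gamma>0,\ T\text{ and }T_c .$$
*The constant $K_\gamma$ depends only on $\gamma$, $a$ and $d$.*

We now add noise. In the next result the noise is arbitrary within its bound and may be chosen by the adversary.

**Theorem 4 (Bounded Noise).** *Let $|\epsilon_t|\le\sigma$, where $0<\sigma\le e^{-2}$, and put $L=\log(1/\sigma)$. A fixed configuration of PR-TS that depends only on $a$, $d$ and $\sigma$ satisfies*
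$$\mathbb ER_T\le\operatorname{osc}(f)\,T_c+KL^{d+1}+KT\,e^{-\sqrt L/K}$$
*for all $f\in\mathcal A_a$, $T$ and $T_c$, with $K=K(a,d)$.*

*Conversely, suppose that at some horizon $T$ an algorithm satisfies $\mathbb ER_T\le\operatorname{osc}(f)T_c+\eta T$ for all $T_c$ and all $f$ in the unit ball of an SE kernel. Then $\eta\ge e^{-K\sqrt{L\log L}}$, where $K$ depends only on the kernel.*

Under Gaussian noise the linear term disappears, however large the variance. Analyticity can also be weakened.

**Theorem 5 (Gaussian Noise).** *Let $k$ be a continuous kernel such that every non-zero function in its RKHS has a zero set of volume zero. Let $\epsilon_t\sim\mathcal N(0,\sigma^2)$ be independent of the past, of $x_t$ and of $c_t$. There is an algorithm, given $k$, $B$, $\sigma$ and $T$ but not $T_c$, with*
$$\mathbb ER_T\le\operatorname{osc}(f)\,T_c+o(T),$$
*uniformly over $\|f\|_k\le B$, over $T_c\le T$ and over adversaries.*

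**Conditions for Sublinear Regret.** Theorems 1, 3 and 5 give sublinear regret whenever $T_c=o(T)$, and Theorem 2 shows that this range cannot be enlarged. The next result shows that the guarantee is lost under each of four natural changes.

**Theorem 6 (Limits of Robustness).** *Let $k$ be an SE or Matérn kernel. Consider an algorithm, possibly depending on $T$, with $R_T^0(g)=o(T)$ for all $g$ in the unit ball. In each case below, some $f$ in the unit ball and some adversary with budget $o(T)$ force $\mathbb ER_T=\Omega(T)$.*

- *(a) There is no noise, and the budget limits $\sum_t|c_t|$.*
- *(b) There is no noise, the budget limits $T_c$, and $k$ is Matérn.*
- *(c) The noise is Gaussian, the budget limits $T_c$, and the adversary sees $\epsilon_t$ before choosing $c_t$.*
- *(d) The noise is as in Theorem 5, the budget limits $T_c$, $k$ is SE, and for some $\beta>0$ we have $R_T^0(g)=O(T^{1-\beta})$ for all $g$ in the unit ball.*

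### 4.3 Discussion

A frequency budget looks like a strengthening of the adversary, because it allows outliers of any size. Theorems 1 and 6(a) show that, for analytic objectives and an unknown budget, it is the easier model. Converting it to a magnitude budget by clipping discards the property that makes adaptation possible.

Zero-cost adaptation is a low-noise phenomenon. By Theorem 6(d), the remainder in Theorem 5 cannot be $O(T^{1-\beta})$ for the SE kernel. When the noise is substantial and a small budget is known, the earlier bounds remain preferable.

Our results are theoretical, and the constants deteriorate quickly with $a$ and $d$. We do not know whether the polylogarithmic term in Theorem 1 is necessary, or whether it is attainable in polynomial time.

## 5 Conclusion

For analytic objectives, an unbounded corruption costs one round of regret, and the learner does not need to know how many corruptions there will be. Without noise, this is compatible with bounded clean regret. Under Gaussian noise that the adversary cannot see, it gives sublinear regret for every sublinear number of corruptions. The algorithm makes no attempt to identify outliers: it acts on every observation and limits what any one observation can erase.

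## References

- Belyaev, Yu. K. (1959). Analytic random processes. *Theory Probab. Appl.* 4.
- Bogunovic, I., Krause, A., Scarlett, J. (2020). Corruption-tolerant Gaussian process bandit optimization. *AISTATS*.
- Bogunovic, I., Li, Z., Krause, A., Scarlett, J. (2022). A robust phased elimination algorithm for corruption-tolerant Gaussian process bandits. arXiv:2202.01850.
- Bousquet, O., Warmuth, M. (2002). Tracking a small set of experts by mixing past posteriors. *JMLR* 3.
- Cai, X., Scarlett, J. (2021). On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*.
- Ezzerg, A., Bogunovic, I., Knoblauch, J. (2025). Robust Bayesian optimisation with unbounded corruptions. arXiv:2511.15315.
- Gupta, A., Koren, T., Talwar, K. (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- Han, E., Scarlett, J. (2022). Adversarial attacks on Gaussian process bandits. *ICML*.
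- He, J., Zhou, D., Zhang, T., Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Iwazaki, S. (2025). Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. arXiv preprint.
- Jin, J., Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *JASA* 102.
- Kim, S., Lee, J., Yun, S.-Y. (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Kolmogorov, A. N., Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Kotekal, S., Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- Liu, F., Shroff, N. (2019). Data poisoning attacks on stochastic bandits. *ICML*.
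- Liu, H., Tajdini, A., Wagenmaker, A., Wei, C.-Y. (2024). Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*.
- Lykouris, T., Mirrokni, V., Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Newton, M. A., Zhang, Y. (1999). A recursive algorithm for nonparametric analysis with missing data. *Biometrika* 86.
- Orseau, L., Lattimore, T., Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory* 58.
- Steinwart, I., Hush, D., Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.
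- Vessella, S. (1999). A continuous dependence result in the analytic continuation problem. *Forum Math.* 11.
- Wei, C.-Y., Dann, C., Zimmert, J. (2022). A model selection approach for corruption robust reinforcement learning. *ALT*.

## A Notation and Proof Structure

We write $\|\cdot\|$ for the uniform norm on $\mathcal X$. The constant $K$ may change from line to line. It depends on fixed quantities such as $a$, $d$ and the kernel, and never on $T$ or $T_c$. Functions in $\mathcal A_a$ are $a^2$-Lipschitz, and their differences lie in $\mathcal A_{2a}$.

Round $t$ of PR-TS is **clean** if $|y_t-f(x_t)|\le\tau_t$. It is a **surprise** if it is clean and $\pi_t(A_t)\le\lambda_t$.

Lemmas 1 and 2 are classical facts about analytic functions (Kolmogorov and Tikhomirov, 1959; Vessella, 1999), which we prove in the form we need. Lemma 3 shows that surprises are rare, and Lemma 4 that wrong functions rarely fit a clean observation. Appendix C combines them to prove the upper bounds. Appendix D proves the lower bounds.

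## B Technical Lemmas

**Lemma 1.** *Let $\tau\le1/e$.*

*(i) Some linear space of dimension at most $K\log^d(1/\tau)$ approximates every member of $\mathcal A_a$ uniformly within $\tau$.*

*(ii) There is a $\tau$-net $\mathcal G\subset\mathcal A_a$ with $\log|\mathcal G|\le K\log^{d+1}(1/\tau)$.*

*Proof.* Split $\mathcal X$ into cubes of diameter at most $1/(ea)$. On each cube the Taylor polynomial of degree $n$ has error at most $ae^{-n}$. Piecewise polynomials with $n=\lceil\log(a/\tau)\rceil$ therefore give (i).

For (ii), take a maximal $\tau$-separated subset of $\mathcal A_a$. Approximate its members within $\tau/4$ in a space of dimension $D$, using (i). The approximants are $\tau/2$-separated and have norm at most $a+1$. By comparison of volumes, there are at most $(1+4(a+1)/\tau)^D$ of them. ∎

**Lemma 2.** *There is a constant $\Gamma_a$, non-decreasing in $a$, with the following property. If $\eta,\zeta\in(0,1/e]$, $h\in\mathcal A_{2a}$ and $\|h\|\ge\eta$, then*
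$$\operatorname{vol}\Big\{x:|h(x)|\le e^{-\Gamma_a\log(1/\eta)\log(1/\zeta)}\Big\}\le\zeta .$$

*Proof.* Let $I\subset\mathcal X$ be a segment of length at most $1/(2ea)$. Let $S\subset I$ be compact, with length $|S|\ge\theta|I|>0$. For $n\ge1$, the $n$-quantiles of $S$ give $n+1$ points of $S$ whose consecutive gaps are at least $|S|/n$.

Interpolate $h$ at these points. On $I$, the absolute values of the Lagrange polynomials sum to at most $(n/\theta)^n2^n/n!\le(2e/\theta)^n$. The interpolation error is at most $2a(2a|I|)^{n+1}$. Hence
$$\max_I|h|\le(2e/\theta)^n\max_S|h|+2ae^{-n}.$$
For $w\le1/e$, the choice $n=\lceil\log(4a/w)\rceil$ gives
$$\max_I|h|\ge w\quad\Longrightarrow\quad\max_S|h|\ge w^{K\log(e/\theta)}. \tag{3}$$

Now let $E\subset\mathcal X$ be compact with volume greater than $\zeta$, and let $x_0$ maximise $|h|$. By polar coordinates around $x_0$, some segment in $\mathcal X$ starting at $x_0$ meets $E$ in length at least $\zeta/K$. Cut this segment into $\lceil4ea\sqrt d\rceil$ equal pieces.

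Starting from $x_0$, apply (3) with $\theta=1/2$ to each union of two adjacent pieces. The number of pieces is bounded, so $|h|$ reaches $\eta^K$ on every piece. On some piece $E$ has density at least $\zeta/K$. One more use of (3) gives $\max_E|h|\ge\eta^{K\log(1/\zeta)}$. Any $\Gamma_a$ larger than this last constant proves the lemma. ∎

**Lemma 3.** *Let $\pi_1(g)>0$. On every run of PR-TS, the number of rounds $t\le n$ with $g\in A_t$ and $\pi_t(A_t)\le\lambda_t$ is at most*
$$\log_2\frac1{\pi_1(g)}+\sum_{t\le n}\log_2\frac1{1-\lambda_t}.$$

*Proof.* In every round, (1) gives $\pi_{t+1}(g)\ge(1-\lambda_t)\pi_t(g)$. In each counted round the multiplier is $1-\lambda_t+\lambda_t/\pi_t(A_t)\ge2(1-\lambda_t)$. Finally, $\pi_{n+1}(g)\le1$. ∎

Define the mass of wrong functions that nearly agree with $f$ at the query:
$$W_t(\eta,u)=\pi_t\{g\in\mathcal M_t:\ \|g-f\|>\eta,\ |g(x_t)-f(x_t)|\le3u\}.$$
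This quantity does not involve $y_t$.

**Lemma 4.** *Suppose that $\operatorname{vol}\{|g-f|\le3u\}\le\zeta$ for all $g\in\mathcal M_t$ with $\|g-f\|>\eta$. Then $\mathbb EW_t(\eta,u)\le\zeta\rho_t^{-d}$. Moreover, in every clean round,*
$$\pi_t(A_t\cap\{\|g-f\|>\eta\})\le W_t(\eta,\tau_t),\qquad \pi_t(A'_t\cap\{\|g-f\|>\eta\})\le W_t(\eta,\tau_t').$$

*Proof.* Both $\pi_t$ and $Q_t$ are fixed before $x_t$ is drawn uniformly from $Q_t$. The first claim therefore follows from Fubini's theorem. The second follows from the triangle inequality. ∎

## C Robust Regret Analysis

### C.1 Proof of Theorem 1

Let $a_t$ be the largest integer $b\le t$ with $\Gamma_b\le\sqrt{L_t}$, or $1$ if there is none. This sequence is non-decreasing and diverges. By the noise assumption, every uncorrupted round is clean.

*1. Wrong functions rarely fit.* Put
$$W_t=W_t(t^{-2},\tau_t'),\qquad V_t=W_t\big((\tau_t')^2,\tau_t\big).$$
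For large $t$ we have $a_t\ge a$ and $\Gamma_{a_t}\le\sqrt{L_t}$. Apply Lemma 2 to $g-f\in\mathcal A_{2a_t}$ with $\zeta=t^{-2d-4}$.

For $\eta=t^{-2}$, its threshold is at least $\exp(-(4d+8)L_t^{2.5})$, which eventually exceeds $3\tau_t'$. For $\eta=(\tau_t')^2$, the threshold is at least $\exp(-(4d+8)L_t^{4.5})$, which eventually exceeds $3\tau_t$. By Lemma 4 there is $t_0=t_0(a,d)$ such that
$$a_t\ge a,\qquad\mathbb EW_t\le t^{-4},\qquad\mathbb EV_t\le t^{-4}\qquad(t\ge t_0). \tag{4}$$

*2. Surprises are rare.* Fix $n$ and let $j=\lceil L_n^5\rceil$. Choose $g\in\mathcal G_{a,j}$ with $\|g-f\|\le\tau_n$. Then $g\in A_t$ in every clean round $t\in[t_0,n]$. By Lemmas 3 and 1, on every run the number of surprises in $[t_0,n]$ is at most
$$S(n):=a+j+\log_2|\mathcal G_{a,j}|+\log_2(n+1)\le KL_n^{5d+5}. \tag{5}$$

*3. Removing the horizon.* Call a clean round $t$ **unsupported** if $\pi_t(A_t')<\lambda_t/2$. Since $A_t\subset A_t'$, an unsupported round is a surprise.

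Choose $t_1\ge\max(2t_0,4)$ such that, for all $t\ge t_1$, we have $S(t)<t/4$ and $(\tau_s')^2\le\tau_t'$ whenever $s\ge t/2$. Let $n_0=\max(t_1,8T_c)$, and consider a clean round $t>n_0$.

The interval $[t/2,t)$ contains at least $3t/8$ rounds. Fewer than $t/8$ of them are corrupted, and fewer than $t/4$ are surprises. So it contains a clean round $s$ with $\pi_s(A_s)>\lambda_s$. Let
$$H=\{g\in\mathcal M_s:\|g-f\|\le(\tau_s')^2\}.$$
Suppose that $V_s\le\lambda_s/2$. Lemma 4 then gives $\pi_s(H\mid A_s)\ge1/2$, and (1) gives
$$\pi_t(H)\ge\frac{\lambda_s}2\prod_{i=s+1}^{t-1}(1-\lambda_i)=\frac1{2t}.$$
Round $t$ is clean, so $H\subset A_t'$ and the round is not unsupported.

Thus an unsupported round $t>n_0$ requires $V_s>\lambda_s/2$ for some $s\in[t/2,t)$. By (4) and Markov's inequality,
$$\mathbb P(t\text{ is unsupported})\le\sum_{t/2\le s<t}2(s+1)s^{-4}\le Kt^{-2}.$$
The expected number of unsupported rounds from $t_0$ onwards is therefore at most $S(n_0)+K$.

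*4. Final bound.* Let $t\ge t_0$ be clean and not unsupported. Condition on everything up to and including $y_t$. By Lemma 4, the probability that $\|g_{t+1}-f\|>t^{-2}$ is at most $2W_t/\lambda_t$. Otherwise
$$r_{t+1}\le2t^{-2}+a^2\sqrt d\,\rho_{t+1}\le Kt^{-2}.$$
Summing and using (4),
$$\mathbb E\sum_{t\text{ clean}}r_{t+1}\le\operatorname{osc}(f)\Big(t_0+S(n_0)+K+\sum_t2(t+1)t^{-4}\Big)+K\sum_tt^{-2}.$$
Together with (5) and $\operatorname{osc}(f)\le2a$, this proves (2). The remaining rounds are the first round and those that follow a corruption. There are at most $T_c+1$ of them, and each costs at most $\operatorname{osc}(f)$. ∎

### C.2 The Fixed Configuration and the Upper Bound of Theorem 4

**Lemma 5.** *Consider the fixed configuration with $\lambda\le1/2$. Suppose that:*

- *(i) some $g\in\mathcal G$ has $\|g-f\|\le\tau$;*
- *(ii) $f$ varies by at most $\lambda$ on every cube of side $\rho$;*
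- *(iii) $\operatorname{vol}\{|g-f|\le3\tau\}\le\rho^d\lambda^2$ for every $g\in\mathcal G$ with $\|g-f\|>\lambda$.*

*Let $N$ be the number of rounds up to $T$ that are not clean. Then*
$$\mathbb ER_T\le\operatorname{osc}(f)\big(\mathbb EN+1+\log_2|\mathcal G|+3\lambda T\big)+3\lambda T .$$

*Proof.* By (i) and Lemma 3, there are at most $\log_2|\mathcal G|+2\lambda T$ surprises. After a clean round that is not a surprise, the conditional probability of $\|g_{t+1}-f\|>\lambda$ is at most $W_t(\lambda,\tau)/\lambda$. By (iii) and Lemma 4, this quantity has mean at most $\lambda$.

The bracket in the statement therefore bounds the expected number of rounds with $\|g_t-f\|>\lambda$. By (ii), every other round costs at most $3\lambda$. ∎

Let $f\in\mathcal A_a$, $\mathcal G\subset\mathcal A_a$ and $\lambda\le1/e$. By Lemma 2, there is $K_0=K_0(a,d)$ such that (ii) and (iii) hold whenever
$$\rho=\lambda/(a^2\sqrt d),\qquad\tau\le\exp\big(-K_0\log^2(1/\lambda)\big). \tag{6}$$

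For Theorem 4, take $\tau=\sigma$, $\lambda=\exp(-\sqrt{L/K_0})$, $\rho$ as in (6), and the net of Lemma 1. Then $N\le T_c$, and Lemma 5 gives the upper bound. If this $\lambda$ exceeds $1/e$, then $L<K_0$ and the bound holds trivially for large $K$. ∎

### C.3 Proof of Theorem 3

Let $\mathcal F$ be the unit ball of the RKHS. We run epochs of lengths $m=2^j$ for $j\ge j_0$, where $j_0$ is a large constant. For an epoch of length $m$, set
$$\lambda=\exp\big(-(\log m)^{1/(2d+3)}\big),\qquad u_m=e^{-\log^3m},\qquad w=\lceil\log^{5d+6}m\rceil .$$
Take $\rho$ and $\tau$ from (6), with equality.

*1. The algorithm.* Each epoch starts with a candidate $\hat g\in\mathcal F$, initially $0$. It has three stages.

- *Trust.* Query uniformly in a cube of side $m^{-2}$ containing a maximiser of $\hat g$. Flag a round if $|y_t-\hat g(x_t)|>u_m$. Stop after $\lceil\sqrt\lambda\,m\rceil$ flags.
- *Fallback.* For the rest of the epoch, run the fixed configuration of PR-TS afresh, with a $\tau$-net $\mathcal G\subset\mathcal F$.
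- *Refit.* Choose uniformly one of $\lfloor m/w\rfloor$ disjoint windows of $w$ consecutive rounds of the epoch. The next candidate is the minimum-norm interpolant of that window. If there is no interpolant in $\mathcal F$, the next candidate is $0$.

*2. Running time.* We maximise over a grid of spacing $m^{-2}$, which adds $K/m$ to the regret of an epoch. It remains to construct $\mathcal G$.

Take a grid $Z$ that comes within $\tau/(4a^2)$ of every point. Let $(\mu_i,v_i)$ be the eigenpairs of its kernel matrix with $\mu_i>0$. The functions $\phi_i=\mu_i^{-1/2}\sum_{z\in Z}v_i(z)k(\cdot,z)$ are orthonormal in the RKHS, and
$$f|_Z=\sum_i\langle f,\phi_i\rangle_k\sqrt{\mu_i}\,v_i .$$
So $\mathcal F|_Z$ is an ellipsoid with semi-axes $\sqrt{\mu_i}$. By Lemma 1(i) at accuracy $\tau/(5\sqrt{|Z|})$, at most $D\le K\log^d(1/\tau)$ semi-axes reach $\tau/4$.

Keep only those directions, and round their coefficients towards zero to multiples of $\tau/(4aD)$. Truncation and rounding each cause an error of at most $\tau/4$ on $Z$, and leaving the grid adds at most $\tau/2$. This gives a $\tau$-net inside $\mathcal F$ with $\log|\mathcal G|\le K\log^{d+1}(1/\tau)=o(\log m)$. Also $|Z|=m^{o(1)}$, so every stage takes $\operatorname{poly}(m)$ operations.

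*3. The candidate is usually accurate.* Call the candidate of an epoch of length $m$ **accurate** if $\|\hat g-f\|\le u_m$. Let $N_j$ be the number of corruptions in epoch $j$.

Take a net of $\mathcal A_{2a}$ at scale $v=e^{-\log^5m}$, and let $h$ be a net point with $\|h\|\ge u_{2m}/2$. Given the past, each query is uniform on a cube of side at least $m^{-2}$. By Lemma 2, it satisfies $|h(x_t)|\le v$ with conditional probability at most $1/2$. This happens throughout a given window with probability at most $2^{-w}$.

The net has at most $\exp(K\log^{5d+5}m)$ points. By a union bound, with probability at least $1-m^{-2}$, every member of $\mathcal A_{2a}$ that vanishes on a window has norm at most $u_{2m}$. If the chosen window is uncorrupted, this applies to the difference between its interpolant and $f$. Hence
$$\mathbb P(\text{the next candidate is inaccurate})\le2w\,\mathbb EN_j/m+m^{-2}. \tag{7}$$

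*4. Regret.* If $\|\hat g-f\|\le m^{-2}$, the trust stage costs at most $K/m$. Otherwise Lemma 2 shows that each trust round is both uncorrupted and unflagged with probability at most $m^{-2}$. The stage then costs, in expectation, at most $\operatorname{osc}(f)$ per corruption in it, plus $K\sqrt\lambda\,m$.

By Lemma 5, a fallback stage costs at most $\operatorname{osc}(f)$ per corruption in it, plus $K\lambda m$. If the candidate is accurate, only corrupted rounds are flagged. Fallback then requires $N_j\ge\sqrt\lambda\,m$, in which case $\lambda m\le\sqrt\lambda\,N_j$.

The expected regret of epoch $j$ is therefore at most
$$\operatorname{osc}(f)\,\mathbb EN_j+K/m+K\sqrt\lambda\,\mathbb EN_j+K\sqrt\lambda\,m\;\mathbb P(\text{its candidate is inaccurate}).$$
Sum over epochs and use (7). Since $w\sqrt\lambda\to0$, we obtain
$$\mathbb ER_T\le\operatorname{osc}(f)T_c+K+\sum_j\gamma_j\,\mathbb EN_j$$
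for a deterministic sequence $\gamma_j\to0$. Because $N_j\le2^j$ and $\sum_jN_j\le T_c$, the last sum is at most $\gamma T_c+K_\gamma$. ∎

### C.4 Proof of Theorem 5

Let $\mathcal F$ be the RKHS ball of radius $B$, which is compact in the uniform norm. Fix $\delta\in(0,1/2]$.

*1. A configuration for Lemma 5.* Put $\lambda=\delta$. By equicontinuity, some $\rho$ satisfies (ii) for all $f\in\mathcal F$.

The set $\{h\in\mathcal F-\mathcal F:\|h\|\ge\delta\}$ is compact. Each of its members has a null zero set, so there is $u_h>0$ with $\operatorname{vol}\{|h|\le2u_h\}\le\rho^d\delta^2$. Cover the set by finitely many open balls with centres $h$ and radii $u_h$, and let $3\tau$ be the smallest of these radii. Any finite $\tau$-net $\mathcal G\subset\mathcal F$ then satisfies (i) and (iii) for all $f\in\mathcal F$.

*2. Trading noise for corruptions.* We use Fourier deconvolution, as in the estimation of an empirical null (Jin and Cai, 2007; Kotekal and Gao, 2024). Put $\omega=2/(\tau\sqrt\delta)$, and let $\nu$ be the triangular distribution on $[-2\omega,2\omega]$. Define
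$$\psi(u)=\Big(\frac{\sin\omega u}{\omega u}\Big)^2=\int\cos(su)\,d\nu(s),\qquad\tilde\psi(u)=\int e^{\sigma^2s^2/2}\cos(su)\,d\nu(s).$$
Then $0\le\psi\le1=\psi(0)$, and $\psi(u)\le\delta$ for $|u|>\tau/2$. The function $\tilde\psi$ is bounded, and $\mathbb E\tilde\psi(u+\epsilon_t)=\psi(u)$.

Take a finite net $\mathcal G'$ of $\mathcal F$ so fine that every $f\in\mathcal F$ has some $g^\circ\in\mathcal G'$ with $\|g^\circ-f\|\le\tau/2$ and $\psi(f-g^\circ)\ge1-\delta$ everywhere. Given a block of $m$ observations $(x_i,y_i)$, call $z\in\mathbb R^m$ **admissible** if
$$\Big|\sum_i\psi(z_i-g(x_i))-\sum_i\tilde\psi(y_i-g(x_i))\Big|\le\delta m\qquad\text{for all }g\in\mathcal G'.$$

Consider $z_i^\circ=f(x_i)+c_i$. Because $c_i$ is chosen without seeing $\epsilon_i$, the terms $\psi(z^\circ_i-g(x_i))-\tilde\psi(y_i-g(x_i))$ are bounded martingale differences. By the Azuma–Hoeffding inequality, we can fix $m=m(\delta)$ so that $z^\circ$ is admissible with probability at least $1-\delta$, against any adversary.

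The learner picks an admissible $z$ if one exists, and $z=0$ otherwise. Suppose that $z^\circ$ is admissible and that the block contains $n$ corruptions. Comparing $z$ with $z^\circ$ at $g^\circ$ gives
$$\sum_i\psi(z_i-g^\circ(x_i))\ge(1-\delta)(m-n)-2\delta m\ge m-n-3\delta m .$$
If $n'$ indices have $|z_i-f(x_i)|>\tau$, the left side is at most $m-n'+\delta m$. Hence $n'\le n+4\delta m$. For an independent uniform index $I$, it follows that
$$\mathbb P\big(|z_I-f(x_I)|>\tau\big)\le\mathbb En/m+5\delta. \tag{8}$$

*3. Final bound.* Simulate each round of PR-TS by a block of $m$ independent uniform queries in its cube, and pass it the pair $(x_I,z_I)$. Given the past, $x_I$ is uniform on the cube, so Lemma 5 applies. The expected regret of a block is $m$ times that of $x_I$.

There are $J=\lceil T/m\rceil$ blocks, where we complete the last one without corruptions. By (8), $\mathbb EN\le T_c/m+5\delta J$. Lemma 5 gives
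$$\mathbb ER_T\le\operatorname{osc}(f)\,T_c+K\delta T+K_\delta ,$$
where $K$ does not depend on $\delta$, and $K_\delta$ does not depend on $f$, $T$ or $T_c$. Let $\delta=\delta_T\to0$ so slowly that $K_{\delta_T}=o(T)$. ∎

## D Lower Bounds

### D.1 Proof of Theorem 2

Set $c_t=-2f(x_t)$ for $t\le T_c$. These rounds have the law of an uncorrupted run on $-f$. At every point, the regrets for $f$ and for $-f$ add up to $\operatorname{osc}(f)$. So the expected regret for $f$ in these rounds is $\operatorname{osc}(f)T_c-R^0_{T_c}(-f)$. ∎

### D.2 Proof of Theorem 6

We use the standard attack of hiding a better optimum. Normalise $k(x,x)=1$. For a Matérn kernel, the RKHS is a Sobolev space, and we let $h\ge0$ be a non-zero smooth function that vanishes near $0$ and has $\|h\|_k\le1/2$. For the SE kernel $k(x,x')=e^{-|x-x'|^2/2l^2}$, we let
$$h(x)=\frac{x_1^n\,e^{-|x|^2/2l^2}}{2\,l^n\sqrt{n!}}\qquad(n\ge1),$$
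where $x_1$ is the first coordinate. This is half of an element of the orthonormal basis of Steinwart et al. (2006), so $\|h\|_k\le1/2$.

Put $\theta=\frac14\max h$, $g=\theta k(\cdot,0)$ and $f=g+h$. Both $f$ and $g$ lie in the unit ball. Also $\max f\ge4\theta$ and $\operatorname{osc}(f)\le5\theta$.

For $0<r\le1$, let $U_r=\{x\in\mathcal X:|x|\le r\}$ and $\Delta_r=1-\max_{|x|\ge r}k(x,0)>0$. For the SE kernel there is $K_1\ge1$, depending only on $l$, such that
$$\Delta_r\ge r^2/K_1,\qquad h\le K_1\theta r^n\ \text{ on }U_r. \tag{9}$$

In an uncorrupted run on $g$, each query outside $U_r$ costs at least $\theta\Delta_r$. By Markov's inequality, with probability at least $3/4$ there are at most
$$N=4R_T^0(g)/(\theta\Delta_r)$$
such queries. Call this event $\mathcal E$.

Suppose that $h\le\theta$ on $U_r$, so that each query in $U_r$ costs at least $2\theta$ under $f$. If the corrupted run on $f$ can be coupled with the run on $g$ so that, with probability at least $1/2$, they coincide and $\mathcal E$ holds, then
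$$\mathbb ER_T\ge\theta(T-N). \tag{10}$$
In cases (a) to (c), fix $r$ with $h\le\theta$ on $U_r$. Then $N=o(T)$.

**(a)** The function $h$ is continuous and vanishes at $0$. Under $g$, the expected number of queries outside any fixed neighbourhood of $0$ is $o(T)$. Hence $C_T:=\mathbb E_g\sum_th(x_t)=o(T)$. The adversary plays $c_t=-h(x_t)$ while a budget of $4C_T$ lasts. This budget suffices with probability at least $3/4$, so (10) holds.

**(b)** Take $r$ so small that $h=0$ on $U_r$. The adversary plays $c_t=-h(x_t)$ on the first $\lfloor N\rfloor$ queries outside $U_r$. The runs coincide on $\mathcal E$, so (10) holds.

**(c)** The laws $\mathcal N(f(x),\sigma^2)$ and $\mathcal N(g(x),\sigma^2)$ have total variation distance at most $h(x)/\sigma$. An adversary who sees the noise can realise their maximal coupling. This alters at most $C_T/\sigma$ observations in expectation. A budget of $4C_T/\sigma=o(T)$ suffices with probability at least $3/4$, so (10) holds.

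**(d)** Take $n=\lceil8/\beta\rceil$ and $r=T^{-\beta/4}$. By (9), $N=O(T^{1-\beta/2})$ and $h=O(T^{-2})$ on $U_r$. Use the adversary of (b). Inside $U_r$, the observations of the two runs can be coupled with total failure probability $O(1/T)$. So (10) holds for large $T$. ∎

### D.3 The Lower Bound of Theorem 4

Use the SE construction of Appendix D.2, and choose $r$ with $K_1r^n=\sigma$. By (9), $h\le\min(\theta,\sigma)$ on $U_r$. Let the run on $g$ be noise-free, so that $R_T^0(g)\le\eta T$.

In the run on $f$, the noise cancels $h$ inside $U_r$, and at most $N$ corruptions cancel it outside. The runs coincide on $\mathcal E$. Combining (10) with the assumed guarantee gives
$$\theta(T-N)\le5\theta N+\eta T,\qquad N\le\frac{4K_1\eta T}{\theta r^2}.$$
It follows that $\eta\ge\theta r^2/K$. Evaluating $h$ at $(1,0,\dots,0)$ shows that $\theta\ge K^{-n}n^{-n/2}$. Therefore
$$\eta\ge K^{-n}n^{-n/2}\sigma^{2/n}.$$
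The choice $n=\lceil\sqrt{L/\log L}\rceil$ gives $\eta\ge e^{-K\sqrt{L\log L}}$. ∎
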